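# A DIRECT PROOF OF THE SINK-CONING REDUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sink-coning reduction (Anonymous, 2026) bounds the Vietoris–Rips barcode of a finite symmetric dissimilarity, with coefficients in a field, by the distances to one vertex $s$ and one number, the *coning defect* $\delta_s$. Its original proof constructs a second dissimilarity, determines the homology and a minimum spanning tree of that one, and transfers the answers back. We prove the theorem, with the same hypotheses and constants, in three short paragraphs that use only the given matrix. Joining a cycle to $s$ fills it within time $\delta_s$. Ordering the vertices gives each $u\neq s$ its own 0D bar, which ends at most $\delta_s$ before the edge $su$ appears and never after. The proof uses no interleaving, no stability estimate and no spanning-tree algorithm, and it assumes only the existence of barcodes. The whole-barcode corollary and, for causal attention, the reduction of TOHA's score follow in a few lines.

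## 1 INTRODUCTION

Several detectors for language models summarize an attention matrix by its persistent homology (Kushnareva et al., 2021; Bazarova et al., 2026). Decoder-only models often concentrate attention on one token, the attention sink (Xiao et al., 2024), and Binkowski et al. (2026) related such detectors to that token. Anonymous (2026) made the relation quantitative. For any vertex $s$, the barcode is close to that of the star centered at $s$, with an error controlled by the coning defect $\delta_s$.

Their proof passes through an auxiliary matrix whose defect is zero. We show that this detour can be removed. The definition of the defect says that *a vertex with a neighbor at scale $\epsilon$ is joined to $s$ by scale $\epsilon+\delta_s$*. Applied to the vertices of a cycle, this bounds the higher bars. Applied to a single vertex, it locates that vertex's 0D bar.

**Contributions.**

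1. **A shorter, self-contained proof** (§3). We prove all three parts of the reduction (Theorem 1) for every finite symmetric non-negative matrix with zero diagonal, over any field. The four inequalities in degree 0 are the sum and the maximum of one per-vertex estimate.
2. **The consequences from the same estimate** (§3, Appendix A). That estimate is itself the matching with the star diagram (Corollary 1). The same ordering argument bounds TOHA's score on causal attention (Proposition 1).

The theorem, the corollaries and the proposition are due to Anonymous (2026). Our contribution is the proof.

## 2 Background and Related Work

**The original proof.** Anonymous (2026) replace $D_{uv}$ by $D'_{uv}=\max(D_{uv},D_{su},D_{sv})$. They show that each complex of $D'$ is a cone plus isolated points, and they interleave the two filtrations. In degree 0 they identify deaths with the weights of a minimum spanning tree (MST; cf. Gower & Ross, 1969), find an MST of $D'$, and compare total and bottleneck weights under $D$ and $D'$. We know of no other proof. We keep two of their ideas: coning at $s$, and rooting a spanning tree at $s$. The second is needed here only for the clause that mentions spanning trees.

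**Cones and dominated vertices.** The identity we use to fill a cycle is the textbook proof that a cone is acyclic (Munkres, 1984, §8). Cones also underlie strong collapses and edge collapses (Barmak & Minian, 2012; Boissonnat & Pritam, 2020). Among quantitative versions, Mémoli & Okutan (2018) bound the effect of deleting an approximately dominated vertex, with refinements for higher degrees, and Pritam (2026) bounds the effect of a deletion through the homology of a link. For metric spaces, Lim et al. (2020) bound bar lengths by the spread and death times by the radius. We invoke none of these quantitative results.

**The elder rule.** Assigning one 0D bar to each vertex of an ordered set is the elder rule (Edelsbrunner & Harer, 2010; Curry, 2018). Our numbers $d_u$ are the death times of Cai et al. (2020, Definition 4.3). With the order reversed, they are the levels in the pointer representation of Sibson (1973). We prove the case we need by counting components. The step specific to this theorem is the choice of order: $s$ first and its nearest neighbor second.

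## 3 Theory: One inequality controls every degree

Let $D\in\mathbb R_{\ge0}^{N\times N}$ be symmetric with zero diagonal, where $N\ge2$ (for $N=1$ there are no finite bars). No triangle inequality is assumed. For $\epsilon\ge0$, the complex $K_\epsilon$ consists of the vertex sets whose pairwise dissimilarities are at most $\epsilon$. Homology is taken over a fixed field. The one result we quote is the fact that defines the barcode $\mathrm{dgm}_k(D)$.

**Fact 1** (Zomorodian & Carlsson, 2005)**.** *The persistence module $\epsilon\mapsto H_k(K_\epsilon)$ is a direct sum of interval modules on a unique finite multiset of bars $[b,d)$. In particular, $\beta_k(K_\epsilon)$ counts the bars containing $\epsilon$, and a bar $[b,d)$ gives a class in $H_k(K_b)$ that is non-zero in $H_k(K_t)$ for all $t\in[b,d)$.*

Write $P_k(D)$ for the sum of the finite bar lengths. In degree 0 we pad with empty bars $[0,0)$ so that there are $N-1$ finite bars. This does not change $P_0$.

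**Definition 1** (Coning defect, star weight; Anonymous, 2026)**.** For a vertex $s$, put

$$\delta_s=\max_{u\ne v,\ u,v\ne s}\big[\max(D_{su},D_{sv})-D_{uv}\big]_+,\qquad S_s=\sum_{u\ne s}D_{su},$$

where an empty maximum is 0. The matrix is *coned at $s$* when $\delta_s=0$.

**Theorem 1** (Sink-coning reduction; Anonymous, 2026)**.** *Let $D$ be as above, let $s$ be any vertex, and write $\delta=\delta_s$.*

*(a) For $k\ge1$, no bar of $\mathrm{dgm}_k(D)$ is longer than $\delta$. Thus $P_k(D)\le\delta\,|\mathrm{dgm}_k(D)|$.*

*(b) $S_s-(N-2)\delta\le P_0(D)\le S_s$, and the largest finite 0D death lies between $\max_uD_{su}-\delta$ and $\max_uD_{su}$.*

*(c) If $\delta=0$, then $H_k(K_\epsilon)=0$ for every $k\ge1$ and every $\epsilon$, the star at $s$ is an MST, and $P_0(D)=S_s$.*

*Proof.* We use the defect only through the inequality

$$D_{su}\le D_{uv}+\delta\qquad\text{for all }u\ne v.\tag{1}$$

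This is the definition of $\delta$ when $u,v\ne s$, and it is trivial otherwise.

*(a)* Let $z$ be a $k$-cycle in $K_\epsilon$ with $k\ge1$. Let $s\cdot z$ be the chain obtained by prefixing $s$ to each oriented simplex of $z$, where a simplex with a repeated vertex is read as 0. Every vertex $u$ of $z$ lies on an edge of $K_\epsilon$, so $D_{su}\le\epsilon+\delta$ by (1). Hence $s\cdot z$ lies in $K_{\epsilon+\delta}$, and the boundary formula gives

$$\partial(s\cdot z)=z-s\cdot\partial z=z.$$

So every class of $H_k(K_\epsilon)$ vanishes in $K_{\epsilon+\delta}$, and no bar is longer than $\delta$.

*(b)* Order the vertices with $s$ first and a nearest neighbor $r$ of $s$ second. For $u\ne s$, let $d_u$ be the least scale at which a path joins $u$ to an earlier vertex. Each component has exactly one earliest vertex, so $\beta_0(K_\epsilon)=1+\#\{u\ne s:d_u>\epsilon\}$. All 0D bars start at 0, since all vertices do. The finite bars are therefore the intervals $[0,d_u)$. Now

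$$D_{su}-\delta\le d_u\le D_{su}\quad(u\ne s),\qquad d_r=D_{sr}.\tag{2}$$

Indeed, the edge $su$ appears at scale $D_{su}$, and by (1) the vertex $u$ is isolated below scale $D_{su}-\delta$. Also, the only vertex earlier than $r$ is $s$, which is isolated below scale $D_{sr}$. Summing (2) over $u$ bounds $P_0$, with no loss at $r$. Taking the maximum over $u$ bounds the largest death.

*(c)* Let $\delta=0$. The proof of (a) fills each cycle of degree $k\ge1$ in $K_\epsilon$ itself, and (b) gives $P_0=S_s$. Root any spanning tree at $s$. By (1), the edge from $u\ne s$ to its parent weighs at least $D_{su}$, so the tree weighs at least $S_s$, the weight of the star. □

Both lower bounds in (b) are attained. Take $N\ge3$ and $0\le\delta\le1$, and let the edges at $s$ have length 1 and all other edges length $1-\delta$. The defect is $\delta$, and $P_0=1+(N-2)(1-\delta)=S_s-(N-2)\delta$. Shortening one edge at $s$ to $1-\delta$ leaves the defect unchanged and makes every finite death equal to $1-\delta$. Anonymous (2026) give a five-vertex example attaining (a).

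Estimate (2) also describes the full diagram. The *star diagram* $\Sigma_s$ has one infinite 0D bar, the 0D bars $[0,D_{su})$ for $u\ne s$, and no higher bars. Let $\Sigma_s^\delta$ have the finite deaths $(D_{su}-\delta/2)_+$ instead. We match diagrams degree by degree with the $\ell^\infty$ cost. The bottleneck distance $d_B$ takes the maximum over degrees, and the 1-Wasserstein distance $W_1$ takes the sum.

**Corollary 1** (The whole barcode)**.** *In the setting of Theorem 1, the $j$-th smallest finite 0D death lies in $[D_{s(j)}-\delta,\,D_{s(j)}]$, where $D_{s(j)}$ is the $j$-th smallest of the $D_{su}$, $u\neq s$. For every $\epsilon\ge0$,*

$$\#\{u:D_{su}>\epsilon+\delta\}\le\beta_0(K_\epsilon)-1\le\#\{u:D_{su}>\epsilon\}.$$

*Moreover, $d_B(\mathrm{dgm}_k(D),\emptyset)\le\delta/2$ for $k\ge1$, and*

$$d_B(\mathrm{dgm}(D),\Sigma_s)\le\delta,\qquad d_B(\mathrm{dgm}(D),\Sigma_s^\delta)\le\delta/2,$$

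$$W_1(\mathrm{dgm}(D),\Sigma_s)\le(N-2)\delta+\tfrac{\delta}{2}\sum_{k\ge1}|\mathrm{dgm}_k(D)|.$$

*A vectorization that is $L$-Lipschitz in $d_B$ or $W_1$ inherits the corresponding bounds, multiplied by $L$.*

**Corollary 2** (Causal attention)**.** *Let $A$ be lower-triangular and row-stochastic, indexed by $0,\dots,N-1$, and let $D=1-\max(A,A^\top)$ off the diagonal. Then Theorem 1 holds at $s=0$ with*

$$S_0=\sum_{u\ge1}(1-A_{u0}),\qquad \delta_0=\max_{1\le v<u}\big[A_{uv}-\min(A_{u0},A_{v0})\big]_+.$$

**Remark 1** (One defect per vertex)**.** Let $m_u=\min_{v\ne u}D_{uv}$. Then $\delta_s=\max_{u\ne s}(D_{su}-m_u)$. Since $u$ is isolated below scale $m_u$, the proof of (2) gives $m_u\le d_u\le D_{su}$. Hence

$$S_s-P_0(D)\le\sum_{u\ne s,r}(D_{su}-m_u),$$

which is at most $(N-2)\delta_s$ and charges each vertex only its own defect.

**The same argument bounds TOHA's score.** Keep $A$ and $D$ as in Corollary 2. Split the tokens into a non-empty prompt $P=\{0,\dots,p-1\}$ and a non-empty response $R=\{p,\dots,N-1\}$. Let $\tilde D$ be $D$ with all prompt–prompt entries set to 0. The per-head score of Bazarova et al. (2026) is $d(R,P)=P_0(\tilde D)/|R|$. For $u\in R$, put $\pi_u=\max_{v\in P}A_{uv}$, and let

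$$\delta_P=\max_{u,w\in R,\ w<u}\big[A_{uw}-\min(\pi_u,\pi_w)\big]_+.$$

**Proposition 1** (TOHA and max-prompt attention)**.** *With this notation,*

$$0\le\frac1{|R|}\sum_{u\in R}(1-\pi_u)-d(R,P)\le\frac{|R|-1}{|R|}\,\delta_P.$$

*In particular, if $\delta_P=0$ and $\pi_u=A_{u0}$ for every $u\in R$, then $d(R,P)=1-\frac1{|R|}\sum_{u\in R}A_{u0}$.*

Appendix A proves both corollaries and the proposition.

## 4 Discussion

**What the proof removes.** The original argument estimates each summary of the barcode by comparing it with the same summary for $D'$. Here each bar is estimated directly, so the summaries need no separate treatment (Table 1).

Table 1: **Steps needed for each conclusion.**

| Conclusion | Anonymous (2026) | This paper |
|---|---|---|
| Higher bars | Construct $D'$, prove a structure lemma for its complexes, interleave, factor through zero | $\partial(s\cdot z)=z$ |
| Total 0D persistence | Identify deaths by Kruskal's algorithm, find an MST of $D'$, compare tree weights | Count components, then sum (2) |
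| Largest 0D death | Identify it with a bottleneck value, compute that for $D'$, use Lipschitz continuity | Maximum of (2) |
| Matching to the star | Compare the ordered deaths of $D$ and $D'$ through their Betti numbers | (2) is the matching |

**Limitations.** The results concern the Vietoris–Rips filtration of a single finite symmetric matrix, and they are informative only when the defect is small. We do not re-examine the experiments of Anonymous (2026), or their separate results on random weights and directed flag complexes.

## AI Use Statement

This paper, including its proofs, was written by an AI model. It reports no experiments, and the proofs have not been machine-checked.

## References

Anonymous. Topological hallucination detectors on decoder attention reduce to first-order statistics. Under review at ICLR 2027, 2026.

Jonathan Ariel Barmak and Elias Gabriel Minian. Strong homotopy types, nerves and collapses. *Discrete & Computational Geometry*, 47(2):301–328, 2012.

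Alexandra Bazarova et al. Hallucination detection in LLMs with topological divergence on attention graphs. In *Proceedings of ACL*, 2026. arXiv:2504.10063.

Jakub Binkowski, Kamil Adamczewski, and Tomasz Kajdanowicz. Attention sinks as internal signals for hallucination detection in large language models. In *Proceedings of ICML*, 2026. arXiv:2604.10697.

Jean-Daniel Boissonnat and Siddharth Pritam. Edge collapse and persistence of flag complexes. In *Symposium on Computational Geometry (SoCG)*, pp. 19:1–19:15, 2020.

Chen Cai, Woojin Kim, Facundo Mémoli, and Yusu Wang. Elder-rule-staircodes for augmented metric spaces. arXiv:2003.04523, 2020.

Justin Curry. The fiber of the persistence map for functions on the interval. *Journal of Applied and Computational Topology*, 2:301–321, 2018. arXiv:1706.06059.

Herbert Edelsbrunner and John L. Harer. *Computational Topology: An Introduction*. American Mathematical Society, 2010.

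John C. Gower and Gavin J. S. Ross. Minimum spanning trees and single linkage cluster analysis. *Applied Statistics*, 18(1):54–64, 1969.

Laida Kushnareva et al. Artificial text detection via examining the topology of attention maps. In *Proceedings of EMNLP*, 2021.

Sunhyuk Lim, Facundo Mémoli, and Osman Berat Okutan. Vietoris–Rips persistent homology, injective metric spaces, and the filling radius. arXiv:2001.07588, 2020.

Facundo Mémoli and Osman Berat Okutan. Quantitative simplification of filtered simplicial complexes. arXiv:1801.02812, 2018.

James R. Munkres. *Elements of Algebraic Topology*. Addison-Wesley, 1984.

Siddharth Pritam. Homological trimming and regularity of filtrations via local obstruction modules. arXiv:2609.28160, 2026.

Robin Sibson. SLINK: An optimally efficient algorithm for the single-link cluster method. *The Computer Journal*, 16(1):30–34, 1973.

Guangxuan Xiao, Yuandong Tian, Beidi Chen, Song Han, and Mike Lewis. Efficient streaming language models with attention sinks. In *International Conference on Learning Representations (ICLR)*, 2024.

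Afra Zomorodian and Gunnar Carlsson. Computing persistent homology. *Discrete & Computational Geometry*, 33(2):249–274, 2005.

## A PROOFS

The proof of Theorem 1 in §3 is complete. This appendix derives the remaining statements.

### A.1 COROLLARY 1

Sorting preserves entrywise inequalities between two lists, so (2) gives the bound on the $j$-th death. Substituting (2) into $\beta_0(K_\epsilon)=1+\#\{u\neq s:d_u>\epsilon\}$ gives the bound on $\beta_0$.

Match each bar of degree $k\ge1$ to the diagonal, at cost at most $\delta/2$ by Theorem 1(a). Match the two infinite bars, and match $[0,d_u)$ to $[0,D_{su})$, treating empty bars as diagonal points. By (2), each of these pairs costs at most $\delta$, and the pair for $r$ costs nothing. This gives both bounds for $\Sigma_s$.

For $\Sigma_s^\delta$, match $d_u$ to $(D_{su}-\delta/2)_+$. If $D_{su}\ge\delta/2$, this number is the midpoint of the interval in (2). Otherwise it is 0, and $0\le d_u\le D_{su}<\delta/2$. In both cases the cost is at most $\delta/2$. The claim about vectorizations is the definition of a Lipschitz map. □

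### A.2 COROLLARY 2

For $v<u$ we have $A_{vu}=0$, so $D_{uv}=1-A_{uv}$. Substitute this into Definition 1. □

### A.3 PROPOSITION 1

List the prompt first, then a token $r\in R$ with the largest $\pi_r$, then the rest of $R$. Define $d_u$ for $\tilde D$ and this order as in §3. The component count there is valid for any order, and $d_u=0$ for every prompt token after the first. Thus $P_0(\tilde D)=\sum_{u\in R}d_u$.

Let $u\in R$. Its shortest edge to the prompt has length $1-\pi_u$. By the definition of $\delta_P$, each edge from $u$ to another response token has length at least $1-\pi_u-\delta_P$. Hence

$$1-\pi_u-\delta_P\le d_u\le1-\pi_u.$$

The vertices earlier than $r$ are exactly the prompt tokens. A path from $r$ to one of them uses an edge between $R$ and $P$, and every such edge has length at least $1-\pi_r$. So $d_r=1-\pi_r$. Sum over $u\in R$ and divide by $|R|$. □
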